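\documentclass[10pt,aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\pd}{\partial}
\newcommand{\br}{\bm r}
\newcommand{\bR}{\bm R}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A stable figure-eight motion pattern in swarms with long delay or strong coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Self-propelled agents that are attracted to the delayed positions of their neighbors are usually described in terms of three collective motions: translation, a ring, and rotation. We prove that the standard planar model, with harmonic attraction and no repulsion, has a stable motion of a different kind. Suppose that the effective coupling $\alpha$ is bounded away from zero and that $\alpha\tau^2$ is sufficiently large, where $\tau$ is the delay. Then the swarm can travel as a group around a slowly drifting figure eight, whose shape tends to Euler's figure-eight elastica as $\alpha\tau^2\to\infty$. This state is locally exponentially stable in the full nonlinear $N$-agent system, up to rigid motions and a time shift. The result holds on networks of bounded mixing time, including Erd\H{o}s--R\'enyi graphs whose mean degree grows like a power of $N$, provided that the degrees and acceleration factors are nearly uniform. The tolerated heterogeneity depends on $\alpha$, $\tau$ and the mixing time, but not on $N$.
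\end{abstract}

\maketitle

\section{Introduction}

Groups of cells, animals and robots can settle into coherent motions that no single member has planned. When the members act on information that is already out of date, the delay itself can create such motions. A basic task, both for explaining natural swarms and for steering artificial ones, is to find out which stable motions a given delayed interaction supports.

This question has been studied closely for self-propelled agents with spring-like attraction. Forgoston and Schwartz \cite{FS} found a delay-induced transition to aligned, oscillating motion. Mier-y-Teran-Romero \textit{et al.} \cite{MFS} unfolded the mean-field bifurcations of the translating, ring and rotating states. Of all the patterns in their simulations, only the last two stood up to perturbations. The linear stability of those two was analyzed by Hindes \textit{et al.} \cite{H20}. For the model without delay, there are proofs that solutions have ultimately bounded velocities \cite{MP} and that ring states are nonlinearly stable \cite{KMP}.

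Real swarms are neither globally coupled nor made of identical members. Szwaykowska \textit{et al.} \cite{S16}, whose work is our starting point, used mean-field theory and simulation to show that the same three patterns survive on random graphs and with unequal accelerations. They also realized the ring with robots. On networks with hubs, one part of the swarm can form a ring while another rotates \cite{H16}. Reference \cite{H16} further reports ``bow-tie'' oscillations of individual agents about a uniformly translating center at short delay, and mentions more complicated states without analyzing them. In the robust states analyzed in these works, the center of mass is at rest or moves, exactly or approximately, on a line or a circle.

We show that this list is incomplete, even for identical agents with global coupling. When the delay is long or the coupling is strong, there is a locally stable state in which the whole swarm runs around a figure eight, once in a little more than one delay time. The limiting track is the figure-eight elastica, an equilibrium of a closed elastic wire, although the model contains no bending energy. The state persists on well-mixed networks under small heterogeneity, uniformly in the number of agents (Theorem \ref{thm}). The shape is no accident: at long delay, the circle and this elastica are the only smooth limits of mean-field tracks that are retraced about once per delay time (Proposition \ref{prop:shape}). To our knowledge neither fact has been noticed before.

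The mechanism can be described informally. Each agent is a second-order filter acting on the track that its neighbors followed one lap earlier. At one particular speed this filter reproduces a long track up to an error of third order. Counting laps as time steps, as is customary for long delays \cite{GP96}, that error generates the modified Korteweg--de Vries (mKdV) curve flow of Goldstein and Petrich \cite{GP91}, under which elasticae move rigidly. This flow is conservative, so stability is decided at fourth order.

The proof does not assume this picture. Nor can it use the large-delay criterion of Sieber \textit{et al.} \cite{SWLY}, which concerns orbits of fixed period. In outline we follow the treatment of weakly dissipative KdV waves by Johnson \textit{et al.} \cite{JNRZ}: we first confine the possibly unstable spectrum and then compute the damping of each conservative mode. The modes are described by a geometric form of the squared eigenfunctions of mKdV \cite{DN,LS}, which we derive directly. No computer assistance is needed.

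\section{Model Formulation}

Consider $N$ agents with positions $\br_i\in\mathbb R^2$ and acceleration factors $\kappa_i>0$, obeying
\begin{equation}\label{model}
\kappa_i^{-1}\ddot{\br}_i=(1-|\dot{\br}_i|^2)\dot{\br}_i-a_i\Big(\br_i-\sum_jP_{ij}\,\br_j(t-\tau)\Big),
\end{equation}
where $P$ is a stochastic matrix. The model analyzed in \cite{S16}, with coupling constant $a$ and neighbor sets $\mc N_i$, is the case $a_i=a|\mc N_i|/N$ and $P_{ij}=1/|\mc N_i|$ for $j\in\mc N_i$. We say that $P$ \emph{mixes in $M$ steps} if any two rows of $P^M$ are at $\ell^1$ distance at most $1$. A complete graph with $N\ge3$ mixes in one step, and every connected nonbipartite graph mixes in finitely many.

Heterogeneity relative to a reference coupling $\alpha>0$ is measured by
\[
h=\max_i\big(|\kappa_i-1|+|a_i-\alpha|\big).
\]
When $h=0$, setting $\br_i=\bR$ for all $i$ gives the mean-field equation
\begin{equation}\label{mf}
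\ddot{\bR}=(1-|\dot{\bR}|^2)\dot{\bR}-\alpha\big(\bR-\bR(t-\tau)\big).
\end{equation}

Let $m=0.8261\ldots$ be the parameter at which the complete elliptic integrals satisfy $K=2E$, and put $L=4K$. The \emph{figure-eight elastica} is the closed unit-speed curve of length $L$ given by
\begin{equation}\label{eight}
X_0=(x,-k),\qquad \theta=2\arcsin(\sqrt m\,{\rm sn}\,s),\qquad k=\theta'=2\sqrt m\,{\rm cn}\,s,\qquad x=\int_0^s\cos\theta .
\end{equation}
Its tangent is $V_0=(\cos\theta,\sin\theta)$ and its curvature is $k$. Define a time and a speed by
\[
\ell=\sqrt{2/\alpha},\qquad v=\big(1+\sqrt{2\alpha}\big)^{1/2}.
\]
By a glide reflection we mean a reflection followed by a nonzero translation along its axis.

\begin{theorem}\label{thm}
Given $\alpha_0>0$ and $M\ge1$, there is a constant $C_0$ such that the following holds whenever $\alpha\ge\alpha_0$ and $\alpha\tau^2\ge C_0$.

(a) Equation \eqref{mf} has a solution with $\bR(t+t_*/2)=g\bR(t)$, for a lap time $t_*$ and a glide reflection $g$. Put $\eps=L\ell/t_*$. As $\alpha\tau^2\to\infty$ we have $\eps\to0$,
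\[
t_*=\tau+\ell\,(1+O(\eps^2)),\qquad \frac{L}{vt_*}\bR\Big(\frac{t_*s}{L}\Big)\to X_0(s)\quad\text{in }C^3[0,L],
\]
and the drift per lap is $v\ell\eps^2(\frac16+o(1))\,(1,0)$.

(b) There are $h_0,\gamma,C>0$, depending only on $\alpha$, $\tau$ and $M$, with the following property. Let $N$ be arbitrary, let $P$ mix in $M$ steps, and let $h\le h_0$. Then Eq.~\eqref{model} has a solution with $\br_i^*(t+\tilde t_*/2)=\tilde g\br_i^*(t)$ for all $i$, where $\tilde g$ is a glide reflection. Here $|\tilde t_*-t_*|\le Ch$, and every $\br_i^*$ is within $Ch$ of $\bR$ in $C^1[0,t_*]$. Moreover, suppose that a solution satisfies $d_0:=\max_i\|\br_i-\br_i^*\|_{C^1[-\tau,0]}\le h_0$. Then there are a rigid motion $g_0$ and a time $t_0$ such that
\[
\max_i\|\br_i-g_0\br_i^*(\cdot+t_0)\|_{C^1[t-\tau,t]}\le Cd_0e^{-\gamma t}\qquad(t\ge0).
\]
\end{theorem}

In particular, identical agents on any connected nonbipartite regular graph have a stable figure-eight state at every fixed coupling if the delay is long enough. They also have one at every fixed positive delay if the coupling is strong enough.

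\begin{corollary}\label{cor}
Fix $0<b<1$ and an integer $M>1/b$, and let $\alpha,\tau,h_0$ be as in Theorem \ref{thm}. Let the agents communicate over an Erd\H{o}s--R\'enyi graph with edge probability $p_N\ge N^{b-1}$, and let $a=\alpha/p_N$. With probability tending to one as $N\to\infty$, the stable state of Theorem \ref{thm}(b) exists for every choice of acceleration factors with $\max_i|\kappa_i-1|\le h_0/2$.
\end{corollary}

Throughout, $\av{f}$ is the mean over a period, $\av{f,g}=\av{f\cdot\bar g}$, and $\|\cdot\|$ and $\|\cdot\|_j$ are the corresponding $L^2$ and $H^j$ norms. Counterclockwise rotation by a right angle is written $\perp$. The operator $\pd^{-1}$ discards the mean of a periodic function and returns the primitive with mean zero.

\section{Mean-Field Dynamics at Long Delay}

\subsection{Limiting tracks}

An elastica is a curve whose curvature, as a function of arclength, satisfies $2k''+k^3={\rm const}\cdot k$. By Euler's classification, a closed planar elastica is a circle or is similar to $X_0$, and may be multiply covered \cite[Theorem 2.24]{Miura}. The next statement explains why these curves and the speed $v$ appear. It is not needed for Theorem \ref{thm}.

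\begin{proposition}\label{prop:shape}
Fix $\alpha>0$ and let $\tau\to\infty$ along a sequence. Let $\bR$ solve Eq.~\eqref{mf}, and let $\dot{\bR}$ have a period $t_*$ with $t_*/\tau\to1$. Suppose that $V(s)=\dot{\bR}(t_*s)$ converges in $C^3$ to a nowhere vanishing function $V_\infty$. Then $|V_\infty|^2\equiv1\pm\sqrt{2\alpha}$, and $V_\infty$ is the velocity of a circle or a figure-eight elastica, possibly multiply covered.
\end{proposition}

\begin{proof}
Put $\Delta=1-\tau/t_*$. Since $\bR(t-\tau)-\bR(t)=t_*(\int_s^{s+\Delta}V-\av V)$, Taylor's formula turns Eq.~\eqref{mf} into
\begin{equation}\label{taylor}
\Big(\Delta-\frac{|V|^2-1}{\alpha t_*}\Big)V+\Big(\frac{\Delta^2}2-\frac1{\alpha t_*^2}\Big)V'+\frac{\Delta^3}6V''=\av V+O(\Delta^4).
\end{equation}
Hence $\av{V_\infty}=0$, so the limiting curve is closed and $V_\infty$ takes two independent directions. Pairing \eqref{taylor} with $V'$ shows that the coefficient of $V'$ is $O(\Delta^4)$. Thus $\Delta t_*\to\pm\ell$ along a subsequence. The pointwise product with $V^\perp$ then shows that $6\av V/\Delta^3$ tends to a vector $d$ with $V_\infty''\cdot V_\infty^\perp=d\cdot V_\infty^\perp$. Multiplying \eqref{taylor} by $t_*$ gives $|V_\infty|^2=1\pm\alpha\ell$. The tangent angle therefore obeys a pendulum equation, possibly with zero gravity, and this implies the elastica equation.
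\end{proof}

\subsection{Properties of the elastica}

Put $\lambda=2m-1$. The only numerical fact we use is $0<\lambda<2/3$. From \eqref{eight},
\[
k'=-\sin\theta,\qquad \cos\theta=\tfrac12k^2-\lambda,\qquad k''=-k\cos\theta .
\]
A shift by $L/2$ reverses the signs of $\theta$ and $k$ and preserves $x$, which is odd. Hence $x$ is orthogonal to $1$, $k$, $\sin\theta$ and $\cos\theta=x'$. The identities $\av{\cos\theta}=\av{(kk')'}=\av{(k^3k')'}=0$ give
\begin{equation}\label{moments}
\begin{gathered}
\av{k^2}=2\lambda,\qquad \av{k^4}=\tfrac43+4\lambda^2,\qquad \av{k^6}=\tfrac{136}{15}\lambda+8\lambda^3,\\
\av{k'^2}=\av{k^2\cos\theta}=\tfrac23,\qquad \av{\cos^2\theta}=\tfrac13 .
\end{gathered}
\end{equation}
We set $\delta_0=\|V_0''\|^2/(24\|V_0'\|^2)$, so that $24\delta_0=2\lambda+1/\lambda$.

On $L$-periodic functions let $\mc K=\pd^2+\cos\theta$, $Q(f,g)=-\av{\mc Kf,g}$ and $Q(f)=Q(f,f)$. Note that $\mc Kk=0$ and $\mc Kx=X_0\cdot V_0$. The following lemma expresses the known stability of $X_0$ as a planar elastic wire (cf.\ \cite{LaS}).

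\begin{lemma}\label{lem:Q}
If $\av{f\cos\theta}=0$, then $Q(f)\ge0$, with equality only for $f\in{\rm span}(1,k)$.
\end{lemma}

\begin{proof}
The functions dn, cn and sn are eigenfunctions of $-\mc K$ with eigenvalues $m-1$, $0$ and $m$. They have $0$, $2$ and $2$ zeros per period, so they are the lowest three. Choose a constant $f_0$ with $f-f_0$ orthogonal to dn. Since $\mc K1=\cos\theta$ is orthogonal to $1$ and $f$, we have $Q(f)=Q(f-f_0)\ge0$. Equality forces $f-f_0$ to be a multiple of $k$.
\end{proof}

\subsection{Rescaled equations}

For small $\eps>0$ write $s=\eps t/\ell$, $T=\eps\tau/\ell$, $\bR=(v\ell/\eps)X(s)$ and $V=X'$. Equation \eqref{mf} becomes
\begin{equation}\label{scaled}
X(s-T)=X+\eps(1+\eps^2q)V+\tfrac12\eps^2V',\qquad q=\frac{c}{2\eps^2}(|V|^2-1),\qquad c=2+\ell .
\end{equation}
For $\alpha\ge\alpha_0$ the number $c$ stays in a compact subinterval of $(0,\infty)$, and all estimates below are uniform in $c$.

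We look for $L$-periodic $V$, with $T=L-\Delta$ and $\Delta=\eps+\eps^3\delta$. Then \eqref{scaled} is equivalent to
\begin{equation}\label{profile}
B(\pd)V-qV=d,\qquad L\av V=\eps^3d,\qquad B(\zeta)=\eps^{-3}\Big(\int_0^\Delta e^{\zeta t}dt-\eps-\tfrac12\eps^2\zeta\Big),
\end{equation}
where $d$ is a constant vector and $e^{t\pd}$ is translation by $t$.

We record some properties of the symbol $B$. Write $B_0$ for the case $\delta=0$. For real $\omega$ we have $B_0(i\omega)=-b_1-i\eps b_2$, where
\[
b_1=\frac{\eps\omega-\sin\eps\omega}{\eps^3\omega}\to\frac{\omega^2}6,\qquad
b_2=\frac{\cos\eps\omega-1+\eps^2\omega^2/2}{\eps^4\omega}\to\frac{\omega^3}{24}\qquad(\eps\to0).
\]
The function $|\omega|b_1$ increases with $|\omega|$. With $\Lambda=1+\min(|\omega|,1/\eps)$ we have, uniformly in $\eps$,
\begin{equation}\label{sym1}
1+b_1\asymp\Lambda^2,\qquad |1-B_0(i\omega)|\asymp(1+|\omega|)\Lambda,\qquad |b_2|\le\tfrac34|\omega|b_1 .
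\end{equation}
The first two relations follow by treating $\eps|\omega|\le8$ and $\eps|\omega|>8$ separately. The third says that $\int_0^u(t-\sin t)\,dt\le\frac34u(u-\sin u)$ for $u\ge0$. For $u\le\pi$ this follows from convexity, and for $u\ge\pi$ the number $u^2/2$ lies between the two sides.

For bounded $\delta$ and bounded $\sigma\in\mathbb C$, we have $|e^{(i\omega+\sigma)t}-1|\le C\eps\Lambda$ when $0\le t\le2\eps$. Applying this to $B-B_0$ and to $B'$ gives
\begin{equation}\label{sym2}
B(i\omega)=B_0(i\omega)+\delta+O(\eps\Lambda),\qquad B(i\omega+\sigma)=B(i\omega)+O(|\sigma|\Lambda).
\end{equation}
Finally, $\eps^{-1}\im B(i\omega)=-b_2+\eps^{-4}\int_\eps^\Delta\sin\omega t\,dt$, so
\begin{equation}\label{sym3}
\eps^{-1}\im B(i\omega)=O(1+|\omega|^3),\qquad \eps^{-1}\im B(i\omega)\to\delta\omega-\omega^3/24 .
\end{equation}

\section{The Figure-Eight State}

\subsection{Existence}

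The following proposition is proved in Appendix \ref{app:ex}.

\begin{proposition}\label{prop:ex}
For small $\eps>0$, Eq.~\eqref{profile} has a solution $(V,d,\delta)$, continuous in $\eps$, such that $V(s+L/2)$ is the mirror image of $V(s)$ in the horizontal axis. As $\eps\to0$ we have $d\to(\frac16,0)$ and $\delta\to\delta_0$, while $V\to V_0$ and $q\to\delta_0-\frac16(k^2+\cos\theta)$ in $C^7$.
\end{proposition}

The delay is given by $(\alpha\tau^2/2)^{1/2}=\tau/\ell=L/\eps-1-\eps^2\delta$. By continuity, every sufficiently large value of $\alpha\tau^2$ is attained. The lap time is $t_*=L\ell/\eps=\tau+\ell(1+\eps^2\delta)$, and $X(s+L)-X(s)=\eps^3d$ is horizontal and nonzero. Choosing $X(0)=X_0(0)$ proves Theorem \ref{thm}(a).

\subsection{Linearization}

The variational equation of \eqref{scaled} is
\begin{equation}\label{var}
\xi(s-T)=\mc L\xi:=\xi+\eps\Theta\xi'+\tfrac12\eps^2\xi'',\qquad \Theta=I+\eps^2A,\qquad A=qI+c\eps^{-2}VV^{\sf T}.
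\end{equation}
The matrix $\Theta$ is real symmetric, $\Theta\ge(1-C\eps^2)I$, and $\Theta$ and $\Theta'$ are bounded uniformly in $\eps$.

Let $\mc F$ be the time-$L$ map of \eqref{var} on $C^1([-T,0],\mathbb C^2)$. It is compact because $L>T$. Translations, time shifts and rotations give a four-dimensional space $\mc S$ of solutions, spanned by the constants, $V$ and $X^\perp$. This space is invariant under $\mc F$, and $1$ is the only eigenvalue on it.

\begin{proposition}\label{prop:lin}
For small $\eps$, the operator induced by $\mc F$ on the quotient by $\mc S$ has spectral radius less than $1$.
\end{proposition}

The proof occupies the rest of this section. We begin by showing that a single agent hardly amplifies its input.

\begin{lemma}\label{lem:gain}
For small $\eps$ there is a Hermitian form $\Psi\asymp|\xi|^2+\eps^2|\xi'|^2$ with $L$-periodic coefficients such that every $C^2$ function $\xi$ satisfies, pointwise,
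\[
\eps(\Psi'+2\Psi)+(1-C\eps)|\xi|^2+\tfrac18\eps^4|\xi''|^2\le|\mc L\xi|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat real $\xi$. Put $\Psi_0=\xi\cdot\Theta\xi+\eps\,\xi\cdot\xi'+\frac12\eps^2\xi'\cdot\Theta\xi'$, which is comparable to $|\xi|^2+\eps^2|\xi'|^2$. Expanding the square gives
\[
|\mc L\xi|^2=|\xi|^2+\eps^2(|\Theta\xi'|^2-|\xi'|^2)+\tfrac14\eps^4|\xi''|^2+\eps\Psi_0'-\eps\,\xi\cdot\Theta'\xi-\tfrac12\eps^3\xi'\cdot\Theta'\xi' .
\]
This is at least $\eps(\Psi_0'+3\Psi_0)+(1-C_1\eps)|\xi|^2+\frac14\eps^4|\xi''|^2-C_1\eps^3|\xi'|^2$ for some $C_1$. Substitute $|\xi'|^2=(\xi\cdot\xi')'-\xi\cdot\xi''$, use $\eps^3|\xi\cdot\xi''|\le\eps(|\xi|^2+\eps^4|\xi''|^2)$, and take $\Psi=\Psi_0-C_1\eps^2\xi\cdot\xi'$.
\end{proof}

Next, let $U=\sum_\omega\hat U_\omega e^{i\omega s}$ be smooth, with real frequencies in a fixed coset of $(2\pi/L)\mathbb Z$. Put
\[
p=c\eps^{-2}V\cdot U,\qquad Y^2=\sum_\omega(1+\omega^4)\Lambda^2|\hat U_\omega|^2,
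\]
so that $AU=qU+pV$. For each $\eta>0$ and all sufficiently small $\eps$,
\begin{align}
\|U\|_2&\le\eta Y+C_\eta\|U\|,\label{interp}\\
\re\av{AU,\pd^4U}&\ge-C\big(\|(AU)'\|+\|U\|_2\big)\|U\|_2.\label{comm}
\end{align}
The first inequality follows by splitting the sum at a large fixed frequency.

For the second, $V\cdot\pd^4U-\pd^4(V\cdot U)$ has $H^{-1}$ norm at most $C\|U\|_2$, and $\av{p,\pd^4(V\cdot U)}\ge0$. The left side of \eqref{comm} is therefore at least $-C(\|p\|_1+\|U\|_2)\|U\|_2$. Since $k\not\equiv0$, we have $\|p\|_1^2\le C(\|p'\|^2+\|kp\|^2)=C\|(pV_0)'\|^2$. For small $\eps$ it follows that $\|p\|_1\le C\|(pV)'\|\le C(\|(AU)'\|+\|U\|_1)$, which proves \eqref{comm}.

For a multiplier $\mu$ with $|\mu|\ge1$ we write
\begin{equation}\label{nu}
\mu=e^{\sigma L},\quad|\im\sigma|\le\pi/L,\qquad \nu=\eps^{-3}(1-\mu^{-1}),\qquad\text{so that}\quad\re\nu\ge0 .
\end{equation}
The next lemma is proved in Appendix \ref{app:bound}.

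\begin{lemma}\label{lem:bound}
There is a constant $C$ such that, for small $\eps$, every eigenvalue $\mu$ of $\mc F$ with $|\mu|\ge1$ has $|\nu|\le C$.
\end{lemma}

\subsection{The limiting eigenvalue problem}

Suppose that Proposition \ref{prop:lin} fails along a sequence $\eps\to0$. Then \eqref{var} has solutions $\xi\notin\mc S$ with $\xi(\cdot+L)-\mu\xi\in\mc S$ and $|\mu|\ge1$. This relation extends $\xi$ to a smooth solution on $\mathbb R$. If $\mu\ne1$, adding an element of $\mc S$ makes $\xi$ an eigenvector of $\mc F$. By Lemma \ref{lem:bound} we may thus assume that $\nu\to\nu_0$, and then $\sigma=O(\eps^3|\nu|)$. We will contradict $\re\nu\ge0$.

The velocity $u=\xi'$ satisfies $\mc M(\pd)u=Au$, where
\[
\mc M(\zeta)=B(\zeta)-\eps^{-3}\int_{-T}^{\Delta}e^{\zeta t}dt .
\]
The functions $V'$ and $V^\perp$ satisfy the same equation. Write $u(\cdot+L)-\mu u=\mu\eps^3W$ with $W=W_1V'+W_2V^\perp$. Then
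\[
u=e^{\sigma s}U+\nu^{-1}(e^{\sigma s}-1)W
\]
with $U$ periodic and $(U,W)\ne0$. Here and below, quotients by $\nu$ are read as limits if $\nu=0$.

Adding $W_0\in{\rm span}(V',V^\perp)$ to $u$ replaces $(U,W)$ by $(U+W_0,W-\nu W_0)$. If $\nu_0\ne0$ we arrange that $W=0$. If $\nu_0=0$ we arrange that $U$ is orthogonal to $V'$ and $V^\perp$. Put $f=\eps^{-3}L\av U$ and normalize by
\begin{equation}\label{norm}
\|U\|+|f|+|W_1|+|W_2|=1 .
\end{equation}
The equation for $u$ becomes
\begin{equation}\label{red}
(\mc M(\pd)-A)U=B(\pd)U-f-AU=\mc E(\nu U+W),\qquad \mc E=\frac{\mc M(\pd)-\mc M(\pd+\sigma)}{\nu}.
\end{equation}

The symbol of $\mc E$ is $O(1)$ at $\omega=0$. At the other frequencies, by \eqref{sym2}, it is $e^{\Delta(i\omega+\sigma)}/(i\omega+\sigma)+O(\eps^3\Lambda)$. This is uniformly bounded and equals $1/(i\omega)+\eps+O(\eps^2|\omega|)$. So if $F$ and $G$ are bounded in $H^1$ and have means $O(\eps^3)$, then
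\begin{equation}\label{Eexp}
\av{\mc EF,G}=\av{\pd^{-1}F,G}+\eps\av{F,G}+O(\eps^2).
\end{equation}

Equations \eqref{sym1}, \eqref{sym2} and \eqref{red} give $\|AU\|_1\le C(Y+1)$. Pairing \eqref{red} with $\pd^4U$ and using \eqref{comm} gives $Y^2\le C(Y+1)\|U\|_2$. By \eqref{interp}, $Y$ is bounded. Thus $U$ is bounded in $H^2$ and $\|V\cdot U\|=O(\eps^2)$.

Along a subsequence, $U\to U_0=\vartheta V_0^\perp$ in $H^{3/2}$, with $\av{U_0}=0$. We may assume that $f$, $W_1$ and $W_2$ converge too, and we keep these names for their limits, which still satisfy \eqref{norm}. The component of \eqref{red} along $V^\perp$ yields
\begin{equation}\label{limit}
\tfrac16\mc K\vartheta=V_0^\perp\cdot(f+\nu_0\pd^{-1}U_0)+W_2\,\mc Kx .
\end{equation}
In particular $\vartheta$ is smooth.

Equation \eqref{limit} contains no damping. To find the damping we use three pairings in which the singular matrix $A$ drops out. Since $A$ is real symmetric, for $G=V'$ or $G=V^\perp$ we have
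\[
\av{(\mc M(\pd)-A)U,G}=\av{(B(\pd)-B(-\pd))U,G},\qquad
\im\av{(\mc M(\pd)-A)U,U}=\im\av{B(\pd)U,U}.
\]
By \eqref{sym3}, $\eps^{-1}(B(\pd)-B(-\pd))$ tends to $\frac1{12}(\pd^3+24\delta_0\pd)$. The normal component of $(\pd^3+24\delta_0\pd)(\vartheta V_0^\perp)$ is given by the skew-adjoint operator
\[
\mc D\vartheta=\vartheta'''-3k(k\vartheta)'+24\delta_0\vartheta' .
\]
For both choices of $G$ we have $\av{\pd^{-1}W,G}=0$ exactly, because $\pd^{-1}$ is skew and $\av{V-\av V,V^\perp}=0$. Also $\av{\pd^{-1}U,V'}=-\av{U,V-\av V}=O(\eps^2)$, and $\av{\pd^{-1}U,V^\perp}\to-\av{\vartheta\,\mc Kx}$. Finally, $\av{\pd^{-1}U,U}$ is purely imaginary.

Now pair \eqref{red} with $V'$, $V^\perp$ and $U$, divide by $\eps$, and apply \eqref{Eexp}. This gives
\begin{align}
\tfrac1{12}\av{\mc D\vartheta,k}&=\nu_0\av{k\vartheta}+2\lambda W_1,\label{id1}\\
\tfrac1{12}\av{\mc D\vartheta}&=-\frac\nu\eps\big(\av{\vartheta\,\mc Kx}+o(1)\big)+\nu_0\av\vartheta+W_2+o(1),\label{id2}\\
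\tfrac1{24}\im\av{\mc D\vartheta,\vartheta}&=\frac{\re\nu}\eps\big(\im\av{\pd^{-1}U_0,U_0}+o(1)\big)+\im\nu_0\,\|\vartheta\|^2+o(1),\label{id3}
\end{align}
where \eqref{id3} is asserted only in the case $W=0$.

\subsection{Nonoscillatory perturbations}

Suppose first that $\nu_0=0$. The function $\tilde\vartheta=\vartheta-6W_2x$ is orthogonal to $1$, $k$, $\cos\theta$ and $\sin\theta$. By \eqref{limit} it satisfies $\mc K\tilde\vartheta=6f\cdot V_0^\perp$, so $Q(\tilde\vartheta)=0$. Lemma \ref{lem:Q} gives $\tilde\vartheta=0$, and hence $f=0$. If $W_2$ vanished, \eqref{id1} would give $W_1=0$, contrary to \eqref{norm}. Thus $\vartheta=6W_2x$ with $W_2\ne0$.

Since $x''=kk'$ and $\av{xx''}=-\frac13$, we have $\av{\mc Dx}=-1$ and $\av{x\,\mc Kx}=-\frac13$. Equation \eqref{id2} becomes $-\frac12=(2+o(1))\nu/\eps+1+o(1)$. Therefore $\nu/\eps\to-\frac34$, which contradicts \eqref{nu}.

\subsection{Oscillatory perturbations}

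Now let $\Omega=6\nu_0\ne0$, so that $W=0$. Write $f/\nu_0+\pd^{-1}U_0=wV_0+nV_0^\perp$. By \eqref{norm} and \eqref{limit}, $(w,n,\vartheta)$ is a nonzero periodic solution of
\begin{equation}\label{wn}
w'=kn,\qquad n'+kw=\vartheta,\qquad \mc K\vartheta=\Omega n .
\end{equation}
This system has the solution $(1,0,k)$ and the first integral $k\vartheta'-k'\vartheta-\Omega w$. Subtracting a suitable multiple $\beta(1,0,k)$ leaves a solution $(w,n,\phi)$ with
\[
\vartheta=\phi+\beta k,\qquad \Omega w=k\phi'-k'\phi,\qquad\Omega n=\mc K\phi .
\]
If $\phi$ vanished, \eqref{id1} would give $\beta=0$ and the whole solution would vanish. Hence $\phi\ne0$. With $w$ and $n$ defined by the last two formulas, \eqref{wn} is equivalent to
\begin{equation}\label{third}
\phi'''+(k^2+\cos\theta)\phi'=\Omega\phi .
\end{equation}

\emph{Reduction of order.} Let $\mc V$ be the space of periodic solutions of \eqref{third}. For $\phi\in\mc V$, the vector $\phi V_0^\perp=(wV_0+nV_0^\perp)'$ has mean zero, so Lemma \ref{lem:Q} applies. The left side of \eqref{third} annihilates $1$ and $k$, so $Q$ is positive definite on $\mc V$. We have $Q(\phi)=-\Omega\av{n,\phi}$ and $\re\av{n,\phi}=\frac12\av{(|n|^2+|w|^2)'}=0$. It follows that $\Omega$ is imaginary.

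Define $J\phi=-\Omega^{-1}(\phi'+w\sin\theta+n\cos\theta)$. By \eqref{wn},
\[
(J\phi)'=-n,\qquad n''+(k^2+\cos\theta)n=-\Omega J\phi .
\]
Thus $J$ maps $\mc V$ into itself. It is injective, because $n=0$ implies $Q(\phi)=0$. It is self-adjoint for $Q$, because $Q(\phi,J\phi)=\Omega\av{(J\phi)',J\phi}$ is real. So $\mc V$ has a basis of eigenvectors of $J$, with real nonzero eigenvalues $1/y$. Such an eigenvector satisfies $\phi'=-yn$, and the formulas for $w$, $n$ and $J\phi$ become algebraic:
\begin{equation}\label{alg}
\Omega w=-ykn-k'\phi,\qquad \Omega n=ykw+(\cos\theta-y)\phi,\qquad \Omega\phi=yk'w-y(\cos\theta-y)n .
\end{equation}
The determinant condition for \eqref{alg} is $-\Omega^2=y(y^2+2\lambda y+1)$. Since $0<\lambda<1$, this has exactly one real root $y$, which is positive. Hence $J=1/y$ on all of $\mc V$, and \eqref{alg} holds for our $\phi$.

\emph{A moving frame.} Put
\[
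z=\sqrt y,\qquad\varrho=(y^2+2\lambda y+1)^{1/2},\qquad \bm e=(w,n,\phi/z),\qquad \bm u=\varrho^{-1}(\cos\theta-y,\,k',\,-zk).
\]
The vector $\bm u$ has unit length, and both $\bm e$ and $\bm u$ solve
\begin{equation}\label{frenet}
\bm e'=\bm e\times(z,0,k).
\end{equation}
In particular $|\bm e|$ is constant. After conjugating $\xi$ if necessary, $\Omega=iz\varrho$. Then \eqref{alg} says that $\bm e\times\bm u=i\bm e$.

The identities \eqref{id1} and \eqref{id3} are homogeneous. We may therefore rescale so that $(\re\bm e,\im\bm e,\bm u)$ is a positively oriented orthonormal frame. Then $|e_j|^2=1-u_j^2$ and $\im(\bar e_2e_3)=u_1$. With $\Gamma=z^3/\varrho$ this gives
\begin{equation}\label{quad}
|n|\le1,\qquad z\varrho\|\phi\|^2=\Gamma(y^2+1),\qquad \im(\phi'\bar\phi)=\Gamma(\cos\theta-y),\qquad \im\av{n,\phi}=\Gamma .
\end{equation}

\emph{A lower bound for $y$.} Regard $z\ge0$ as a parameter, and let $F(s)\in SO(3)$ be the fundamental matrix of \eqref{frenet}. The matrix $F(L)$ fixes $\bm u(0)$, so it is a rotation about this axis through an angle $\Phi(z)$. We choose $\Phi$ smooth with $\Phi(0)=0$, which is possible because $\av k=0$.

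By variation of constants, $F(L)^{-1}\pd_zF(L)$ is the infinitesimal rotation with angular velocity $-\int_0^LF(s)^{-1}(1,0,0)^{\sf T}ds$. Its component along the axis is $\Phi'$. Since $\varrho^2\ge4mz^2$,
\[
\Phi'(z)=-\int_0^Lu_1\,ds=\frac{Lz^2}{\varrho},\qquad\text{and so}\qquad 0<\Phi(z)\le\frac{Ky}{\sqrt m}\quad(z>0).
\]
Periodicity of $\bm e$ requires $\Phi(z)\in2\pi\mathbb Z$. As $K=2E<\pi$ and $m>\frac12$, we conclude that
\begin{equation}\label{ylow}
y\ge2\pi\sqrt m/K>\sqrt2 .
\end{equation}

\emph{The damping rate.} Use \eqref{third} to eliminate $\phi'''$ from $\mc D\phi$. By \eqref{moments} and \eqref{quad},
\[
\im\av{\mc D\phi,\phi}=z\varrho\|\phi\|^2+\Gamma\av{(24\delta_0-4k^2-\cos\theta)(\cos\theta-y)}=\Gamma\big[y^2+(6\lambda-1/\lambda)y-2\big].
\]
Let $\chi=\av{k\phi}$. We have $\av{k\phi'}=-y\av{w'}=0$, and pairing \eqref{third} with $k$ gives $\Omega\chi=\av{k^3\phi'}$. Since $\mc Dk=((\lambda+24\delta_0)k-\frac52k^3)'$, it follows that $\av{\mc D\phi,k}=-\frac52\Omega\chi$. Equation \eqref{id1} now gives $\beta=-9\chi/(8\lambda)$, whence
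\[
\im\av{\mc D\vartheta,\vartheta}=\im\av{\mc D\phi,\phi}+\frac{45}{8\lambda}z\varrho|\chi|^2,\qquad
\|\vartheta\|^2=\|\phi\|^2+\frac9{32\lambda}|\chi|^2 .
\]
Moreover $\av{\pd^{-1}U_0,U_0}=\av{n,\vartheta}=\av{n,\phi}$. Substitution in \eqref{id3} yields
\begin{equation}\label{rate}
24\lim\frac{\re\nu}\eps=-3y^2+(6\lambda-1/\lambda)y-6+\frac9{2\lambda}\,\frac{z\varrho|\chi|^2}{\Gamma}.
\end{equation}

For every real $t$ we have $z\varrho|\chi|=y|\av{(k^3-tk)n}|\le y\|k^3-tk\|$. Minimizing over $t$ and using \eqref{moments},
\[
\frac{z\varrho|\chi|^2}{\Gamma}\le\av{k^6}-\frac{\av{k^4}^2}{\av{k^2}}=\frac{56\lambda}{15}-\frac8{9\lambda}.
\]
Since $\lambda<2/3$, the right side of \eqref{rate} is at most
\[
-3y^2+(6\lambda-1/\lambda)y+\tfrac{54}5-4/\lambda^2\;\le\;-3y^2+\tfrac52y+\tfrac95 .
\]
This is negative by \eqref{ylow}. We have again contradicted \eqref{nu}, and Proposition \ref{prop:lin} is proved.

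\section{Networks and Heterogeneous Agents}

We now prove Theorem \ref{thm}(b). All norms in this section take the maximum over the agents.

\subsection{Perturbations that separate the agents}

Let $h=0$. In the rescaled variables, the linearization of \eqref{model} about $\br_i=\bR$ is $\mc L\xi_i=\sum_jP_{ij}\xi_j(s-T)$. Let $\Pi$ be the matrix whose rows all equal the stationary distribution of $P$. The mixing assumption says that $P^M$ at least halves the $\ell^1$ distance between probability vectors. Hence
\[
\|(P-\Pi)^j\|\le2\cdot2^{-\lfloor j/M\rfloor}.
\]
The average $\Pi\xi$ solves \eqref{var}, and $\tilde\xi=\xi-\Pi\xi$ solves $\mc L\tilde\xi=(P-\Pi)\tilde\xi(\cdot-T)$.

Define $\gamma_1\in(0,1)$ by $e^{\gamma_1L}=2^{1/(3M)}$, and use the norm $|\xi|_*^2=\int_0^\infty e^{2\gamma_1s}|\xi|^2ds$. Integrating Lemma \ref{lem:gain} gives
\begin{equation}\label{weighted}
\max\Big\{(1-C\eps)|\xi|_*^2,\ \sup_{s\ge0}\eps e^{2\gamma_1s}\Psi(s)\Big\}\le|\mc L\xi|_*^2+\eps\Psi(0).
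\end{equation}
Let $\mc G$ map a function $F$, extended by zero to $s<0$, to the solution of $\mc L\xi=F(\cdot-T)$ with zero data at $s=0$. Its norm is at most $(1+C\eps)e^{\gamma_1L}$. This is at most $2^{1/(2M)}$ if $C_0$ is large enough.

The operator $\mc G$ acts on each agent in the same way, so it commutes with $P-\Pi$. Therefore
\[
\tilde\xi=\sum_{j\ge0}(P-\Pi)^j\mc G^j\tilde\xi^0,
\]
where $\tilde\xi^0$ has the same data as $\tilde\xi$ at $s=0$ and is forced only by the initial history. The series converges in $\max_i|\cdot|_*$, uniformly in $N$ and $P$. By \eqref{weighted}, $\tilde\xi$ and $\tilde\xi'$ decay exponentially.

Combine this with Proposition \ref{prop:lin}, identifying $\mc S$ with the corresponding perturbations common to all agents. Modulo $\mc S$, the $j$th power of the full linearized lap map has norm at most $Ce^{-\gamma_2j}$. From here on, constants such as $C$ and $\gamma_2>0$ may depend on $\alpha$, $\tau$ and $M$, but not on $N$ or $P$.

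\subsection{Persistence and nonlinear stability}

We return to the original variables, with phase space $C^1([-\tau,0],\mathbb R^{2N})$. On bounded sets, the vector field of \eqref{model} and its derivatives with respect to the state and to $(\kappa_i,a_i)$ are bounded independently of $N$ and $P$. By Gronwall's inequality the same is true of the solution map, near the reference solution and over a fixed time. After a time $2\tau$ the history also depends on time in a $C^2$ manner, by the usual smoothing property of retarded equations \cite{HVL}.

Let $\Sigma$ be the subspace of histories for which $\br_1(0)=0$, while $\dot{\br}_1(0)$ and $\sum_jP_{1j}\br_j(-\tau)$ are horizontal. Thus agent 1 is at the origin, moves horizontally, and has no normal acceleration. The curvature of $\bR$ has two simple zeros per lap. Take the history of $\br_i=\bR$ at one of them, and move it rigidly to a point $\varphi_*\in\Sigma$ heading to the right. Because the zero is simple, $\Sigma$ is a complement of the symmetry modes at $\varphi_*$. The four functionals defining $\Sigma$ have norm at most one, and their values on these modes do not depend on the network. The projection onto $\Sigma$ is therefore uniformly bounded.

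For small $h$, define a map $\mc P$ near $\varphi_*$ in $\Sigma$ as follows. Follow the solution until the normal acceleration of agent 1 vanishes, at a time near $t_*/2$. Then apply the orientation-reversing isometry that puts this agent at the origin heading to the right. The normal acceleration is $C^1$ in time for $t>0$, so $\mc P$ is well defined, and
\[
\|\mc P\varphi-\varphi_*\|\le C(\|\varphi-\varphi_*\|+h).
\]

For fixed $j\ge3$, the iterate $\mc P^{2j}$ is $C^2$ in the history and the parameters, with uniform bounds. At $h=0$ its derivative at $\varphi_*$ is the $j$th power of the linearized lap map, followed by the projection onto $\Sigma$. Choose $j$ so that this has norm at most $\frac14$. For all sufficiently small $h$, the map $\mc P^{2j}$ is then a $\frac12$-contraction of a ball about $\varphi_*$ of uniform radius. Its fixed point $\varphi$ lies within $Ch$ of $\varphi_*$.

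The point $\mc P\varphi$ also lies in the ball and is fixed by $\mc P^{2j}$, so $\mc P\varphi=\varphi$. The solution through $\varphi$ therefore repeats after a time $\tilde t_*/2=t_*/2+O(h)$, up to an orientation-reversing isometry. Undoing the initial time shift and rigid motion gives $\br^*$. Its isometry $\tilde g$ is within $Ch$ of $g$, so it is a glide reflection.

A solution that starts at a small distance $d_0$ from $\br^*$ reaches $\Sigma$, up to an isometry, within one lap and within $Cd_0$ of $\varphi$. After $n$ applications of $\mc P^{2j}$ the distance is at most $Cd_02^{-n}$. The $n$th return time differs from $j\tilde t_*$ by $O(d_02^{-n})$, and summing these differences determines $t_0$.

Likewise, the rigid displacement $g_n$ of the swarm during the $n$th return differs from the translation $g_\infty$ belonging to $\varphi$ by $O(d_02^{-n})$. The products $g_1\cdots g_ng_\infty^{-n}$ then have increments $O(d_0n2^{-n})$, so they converge, and their limit determines $g_0$. The remaining error during the $n$th return is $O(d_0n^22^{-n})$. This proves Theorem \ref{thm}(b).

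\subsection{Random graphs}

To prove Corollary \ref{cor}, we use two facts that hold with probability tending to one. By Chernoff's bound, all degrees are $Np_N(1+o(1))$, so $\max_i|a_i-\alpha|\to0$. By the concentration theorem for normalized Laplacians \cite{CR}, all eigenvalues of $P$ but one have modulus at most $\varsigma=C(\log N/(Np_N))^{1/2}$.

The chain is reversible and its stationary distribution is nearly uniform. Each row of $P^M$ is therefore within $\ell^1$ distance $C\sqrt N\varsigma^M$ of that distribution. This tends to zero because $Mb>1$. Thus $P$ mixes in $M$ steps and Theorem \ref{thm} applies.

\section{Conclusion}

We have shown that delayed harmonic attraction in the plane supports a locally stable figure-eight state when the delay is long or the coupling is strong. Its limiting shape is Euler's elastica, and its speed, lap time and drift are explicit to leading order. The state tolerates the loss of most communication links and small differences between agents, uniformly in the size of the swarm. It also migrates, with a mean speed of order $\tau^{-3}$ at fixed coupling. Stable net transport is thus possible far beyond the line $\alpha\tau=1$, at which the mean-field translating state disappears.

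The result has clear limits. The threshold $C_0$ comes from a compactness argument and is not explicit. The values $\alpha=1$, $\tau=4.5$ simulated in \cite{S16} correspond to $\eps\approx2$, which is not small. We have not shown that the tolerated heterogeneity stays bounded away from zero as $\tau$ grows, and we have not treated repulsion or noise. It would be useful to find the smallest delay at which the figure eight is stable and to measure its basin of attraction. An experiment could start the swarm by guiding it through one lap of the predicted track.

\appendix

\section{Construction of the state}\label{app:ex}

We prove Proposition \ref{prop:ex}. In this appendix the plane is identified with $\mathbb C$. Write $V=e^\psi$ with $\psi=\rho+i\phi\in H^{10}$ and $\psi(s+L/2)=\bar\psi(s)$, and take $d$ real. With $\psi_t(s)=\psi(s+t)-\psi(s)$,
\[
e^{-\psi}\big(B(\pd)V-d\big)=B_0(\pd)\psi+G,\qquad
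G=\eps^{-3}\int_0^\eps(e^{\psi_t}-1-\psi_t)\,dt+\int_0^\delta e^{\psi_{\eps+\eps^3t}}dt-de^{-\psi}.
\]
We have $\|\psi_t\|_9\le t\|\psi\|_{10}$ and $\|\psi_t-t\psi'\|_8\le t^2\|\psi\|_{10}$. So, on bounded sets of $(\psi,d,\delta)$, the map $G$ into $H^9$ and its derivative are bounded and Lipschitz, uniformly in $\eps$. As maps into $H^8$ they converge to $\psi'^2/6+\delta-de^{-\psi}$ and its derivative.

Introduce an auxiliary real unknown $\beta$, and consider the system
\begin{equation}\label{aug}
\begin{gathered}
\rho=(c-\eps^2B_0(\pd))^{-1}\big[\eps^2\re G-\tfrac c2(e^{2\rho}-1-2\rho)\big],\qquad
\phi=(1-B_0(\pd))^{-1}\big[\phi+\im G-\beta k\big],\\
L\av{e^\rho\cos\phi}=\eps^3d,\qquad \av{k\phi}=0,\qquad \eps^{-1}\av{B(\pd)V\cdot V'}=0 .
\end{gathered}
\end{equation}
The first line respects the half-period symmetry and is equivalent to $B(\pd)V-qV-d=\beta kV^\perp$.

Since $|c-\eps^2B_0(i\omega)|\ge(1+\eps|\omega|)/C$, the operator $(c-\eps^2B_0(\pd))^{-1}$ is bounded on $H^{10}$ and has norm $O(1/\eps)$ from $H^9$ to $H^{10}$. By \eqref{sym1}, $(1-B_0(\pd))^{-1}\to(1-\pd^2/6)^{-1}$ in norm from $H^9$ to $H^{10}$, and the limit maps $H^8$ to $H^{10}$. The last expression in \eqref{aug} is $\sum_\omega\eps^{-1}\omega\im B(i\omega)|\hat V_\omega|^2$, whose symbol is given explicitly just before \eqref{sym3}.

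Consider the point $(\rho,\phi,d,\beta,\delta)=(0,\theta,\frac16,0,\delta_0)$. By these remarks, the system has a uniformly Lipschitz derivative near this point, and its residual there tends to zero. Its derivative there converges in norm to a compact perturbation of the identity, which has index zero. An element of the kernel of the limit satisfies $\dot\rho=0$ and
\[
\mc K\dot\phi+6\dot d\sin\theta=6\dot\beta k,\qquad\av{\dot\phi\sin\theta}=\av{\dot\phi k}=0,
\]
together with the linearization of $24\delta\|V'\|^2=\|V''\|^2$.

Pairing with $k$ gives $\dot\beta=0$, and pairing with $\dot\phi$ gives $Q(\dot\phi)=0$. By symmetry $\dot\phi$ is orthogonal to $1$ and $\cos\theta$, so Lemma \ref{lem:Q} gives $\dot\phi=0$. Then $\dot d=\dot\delta=0$, and the limit is invertible. The contraction mapping principle now yields a solution of \eqref{aug} for small $\eps$, continuous in $\eps$ and converging to the given point.

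Finally, take the mean of the dot product of $B(\pd)V-qV-d=\beta kV^\perp$ with $V'$. The left side gives zero, by the last equation of \eqref{aug} and because $qV\cdot V'$ is a derivative. The right side gives $\beta(2\lambda+o(1))$. Hence $\beta=0$ and \eqref{profile} holds. The limit of $q=V\cdot(B(\pd)V-d)/|V|^2$ follows because $B(\pd)V\to\frac16V_0''+\delta_0V_0$ in $H^8$.

\section{Bound on the multipliers}\label{app:bound}

We prove Lemma \ref{lem:bound}. Suppose that, along a sequence $\eps\to0$, Eq.~\eqref{var} has nonzero solutions with $\xi(s+L)=\mu\xi(s)$, $|\mu|\ge1$ and $|\nu|\to\infty$. Let $\sigma_1=\re\sigma\ge0$, $u=\xi'$ and $U=e^{-\sigma_1s}u$, and normalize $\|U\|=1$. The frequencies of $U$ lie in $\im\sigma+(2\pi/L)\mathbb Z$. Write $\EE F=\sum_\omega F(\omega)|\hat U_\omega|^2$.

We have $\mc Lu=u(\cdot-T)-\eps\Theta'u$. Apply Lemma \ref{lem:gain} to $u$, multiply by $e^{-2\sigma_1s}$, and average over a period. The terms containing $\Psi$ have a nonnegative mean, so
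\[
1-C\eps+\tfrac18\EE(\eps\omega)^4\le(e^{-\sigma_1T}+C\eps)^2 .
\]
Thus $\sigma_1=O(\eps)$ and $\EE|\eps\omega|\to0$. With $\zeta=\sigma_1+i\omega\ne0$, Eqs.~\eqref{var} and \eqref{sym2} give
\begin{equation}\label{fourier}
\widehat{(AU)}_\omega=\Big(B(\zeta)-\nu\frac{e^{\Delta\zeta}}\zeta\Big)\hat U_\omega,\qquad B(\zeta)=\delta-b_1-i\eps b_2+O(\eps\Lambda).
\end{equation}
Passing to a subsequence, we distinguish two cases according to the sign of the real number
\[
\mc H=\av{AU,U}-\EE\re B(\zeta)=c\eps^{-2}\|V\cdot U\|^2+\EE b_1+O(1).
\]

\emph{The case $\mc H\ge0$.} Pairing \eqref{fourier} with $U$ gives $\nu\,\EE[e^{\Delta\zeta}/\zeta]=-\mc H+i\,\EE\im B(\zeta)$. Since $\re(1/\zeta)\ge0$,
\[
\EE\re\frac{e^{\Delta\zeta}}\zeta\ge\EE\re\int_0^\Delta e^{\zeta t}dt=\eps(1+o(1)).
\]
Multiply the identity by $\bar\nu/|\nu|$ and take real parts. The term containing $\mc H$ is nonpositive, because $\re\nu\ge0$. By \eqref{sym1},
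\begin{equation}\label{nubound}
|\nu|\le(1+o(1))\,\EE\big[|b_2|+C\Lambda\big]\le\tfrac45\EE\big[|\omega|b_1\big]+C\le CY .
\end{equation}
In the middle step we used $\Lambda\le\eta|\omega|b_1+C_\eta$ with a small $\eta>0$.

It now follows from \eqref{fourier} that $\|(AU)'\|\le CY$. Pair \eqref{fourier} with $\pd^4U$ and use \eqref{comm} to get
\[
\EE[\omega^4b_1]\le(1+o(1))|\nu|\,\EE|\omega|^3+CY\|U\|_2 .
\]
Both $|\omega|b_1$ and $|\omega|^3$ increase with $|\omega|$. Chebyshev's correlation inequality therefore gives $\EE[|\omega|b_1]\,\EE|\omega|^3\le\EE[\omega^4b_1]$. Together with \eqref{nubound} this yields
\[
\EE[\omega^4b_1]\le\tfrac56\EE[\omega^4b_1]+CY\|U\|_2 .
\]
Hence $Y\le C\|U\|_2$, and $Y$ is bounded by \eqref{interp}. Then \eqref{nubound} contradicts $|\nu|\to\infty$.

\emph{The case $\mc H<0$.} Here $\EE\Lambda^2\le C$ and $\|V\cdot U\|\le C\eps$. Multiply $U$ by $e^{-is\im\sigma}$. Then $U=(\pd+\sigma)Z$, where $Z=e^{-\sigma s}\xi$, and both functions are periodic. The bound on $\EE\Lambda^2$ gives a subsequence with $U\to U_0$ in $L^2$, where $\|U_0\|=1$ and $V_0\cdot U_0=0$. Equation \eqref{fourier} reads
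\begin{equation}\label{Zeq}
\nu e^{\Delta(\pd+\sigma)}Z=(B(\pd+\sigma)-A)U=(B(\pd+\sigma)-q)U-pV .
\end{equation}
By \eqref{sym1} and \eqref{sym2}, $(B(\pd+\sigma)-q)U$ is bounded in $H^{-1}$. With $w=-p/\nu$ we obtain
\[
e^{\Delta(\pd+\sigma)}Z-wV\to0\quad\text{in }H^{-1},\qquad (\pd+\sigma)(wV)\to U_0\quad\text{in }H^{-2}.
\]
In particular $\|w\|$ is bounded below. Since $\|p\|\le C/\eps$, it follows that $|\nu|\le C/\eps$ and $\sigma=O(\eps^2)$.

The second limit also shows that $wV-\av{wV}$ is bounded in $H^{-1}$. Its product with $V^\perp$ is $-\av{wV}\cdot V^\perp$, so $\av{wV}$ is bounded too. Thus $w$ and $Z$ are bounded in $H^{-1}$, and we may assume that $w$ converges weakly to some $w_0$. Then $U_0=(w_0V_0)'$, and $V_0\cdot U_0=0$ forces $w_0'=0$. So $w_0$ is a nonzero constant and $U_0=w_0V_0'$.

Pair \eqref{Zeq} with $V'$ and use $AV'=B(\pd)V'$. By \eqref{sym2} and \eqref{sym3},
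\[
\nu\av{e^{\Delta(\pd+\sigma)}Z,V'}=\av{(B(\pd+\sigma)-B(-\pd))U,V'}=O(\eps).
\]
On the other hand, $e^{\Delta(\pd+\sigma)}Z-Z=\int_0^\Delta e^{t(\pd+\sigma)}U\,dt=\eps(U_0+o(1))$ in $L^2$, and
\[
\av{Z,V'}=-\av{U,V}+\sigma\av{Z,V}=\frac{\eps^2\nu}c\av w+O(\eps^2).
\]
Dividing the pairing by $\eps\nu$ gives $(\eps\nu/c)\av w+2\lambda w_0\to0$. Since $\av w\to w_0\ne0$, we find $\eps\nu/c\to-2\lambda$. This contradicts $\re\nu\ge0$ and completes the proof.

\begin{thebibliography}{99}
\bibitem{FS} E. Forgoston and I. B. Schwartz, Phys. Rev. E \textbf{77}, 035203(R) (2008).
\bibitem{MFS} L. Mier-y-Teran-Romero, E. Forgoston, and I. B. Schwartz, IEEE Trans. Robot. \textbf{28}, 1034 (2012).
\bibitem{H20} J. Hindes, V. Edwards, S. Kamimoto, I. Triandaf, and I. B. Schwartz, Phys. Rev. E \textbf{101}, 042202 (2020).
\bibitem{MP} C. Medynets and I. Popovici, arXiv:2110.06344.
\bibitem{KMP} C. Kolon, C. Medynets, and I. Popovici, arXiv:2105.11419.
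\bibitem{S16} K. Szwaykowska, I. B. Schwartz, L. Mier-y-Teran Romero, C. R. Heckman, D. Mox, and M. A. Hsieh, Phys. Rev. E \textbf{93}, 032307 (2016), arXiv:1601.08134.
\bibitem{H16} J. Hindes, K. Szwaykowska, and I. B. Schwartz, Phys. Rev. E \textbf{94}, 032306 (2016).
\bibitem{GP96} G. Giacomelli and A. Politi, Phys. Rev. Lett. \textbf{76}, 2686 (1996).
\bibitem{GP91} R. E. Goldstein and D. M. Petrich, Phys. Rev. Lett. \textbf{67}, 3203 (1991).
\bibitem{SWLY} J. Sieber, M. Wolfrum, M. Lichtner, and S. Yanchuk, Discrete Contin. Dyn. Syst. \textbf{33}, 3109 (2013).
\bibitem{JNRZ} M. A. Johnson, P. Noble, L. M. Rodrigues, and K. Zumbrun, Trans. Amer. Math. Soc. \textbf{367}, 2159 (2015).
\bibitem{DN} B. Deconinck and M. Nivala, Stud. Appl. Math. \textbf{126}, 17 (2011).
\bibitem{LS} L. Ling and X. Sun, arXiv:2109.05454.
\bibitem{Miura} T. Miura, \emph{Elastic curves and self-intersections}, arXiv:2408.03020.
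\bibitem{LaS} J. Langer and D. A. Singer, Topology \textbf{24}, 75 (1985).
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations} (Springer, New York, 1993).
\bibitem{CR} F. Chung and M. Radcliffe, Electron. J. Combin. \textbf{18}, P215 (2011).
\end{thebibliography}

\end{document}
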